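# A short proof of the log n bound on the likelihood ratio in binary regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukumizu and Hagiwara (2002) proved that the likelihood ratio test statistic (LRTS) in binary regression is $O_p(\log n)$ when the class of regressors has finite VC dimension and the true regressor is bounded away from 0 and 1. We give a self-contained proof that consists of Sauer's lemma and one chain of inequalities, with no approximation of the class. For VC dimension $d$, it shows that the LRTS exceeds $d\log(n+1)+s$ with probability at most $e^{-s}$. This holds for every sample size, and the true regressor need not be bounded away from 0 and 1.

## 1 Introduction

In a regular parametric model, twice the maximized log likelihood ratio has a chi-square limit under the null hypothesis (Wilks 1938). Without identifiability, the statistic need not even be bounded in probability. It diverges for normal mixtures (Hartigan 1985), and it grows at least as fast as $\log n$ for certain neural networks with redundant units (Hagiwara et al. 2001, Fukumizu 2003).

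Fukumizu and Hagiwara (2002) showed that in binary regression, finite VC dimension rules out growth faster than $\log n$. Their proof separates the sample points at which a regressor is close to 0 or 1 from the others. It treats the first group with Sauer's lemma and Hoeffding's inequality, and the second with Hellinger estimates, $L^2$ covering numbers and another exponential bound. The aim of this note is to prove their theorem with Sauer's lemma as the only one of these tools.

Later work on prediction under logarithmic loss already gives a shorter route. There the central quantity is the sum of the maximized likelihoods over all label sequences (Shtarkov 1987), which controls the tail of the LRTS. The simplest proof of the full theorem that we can assemble from this literature has four steps:

1. Discretize the regressors with mesh $\alpha$, and count the resulting net by Sauer's lemma on about $n/\alpha$ points.
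2. Move the members of the net away from 0 and 1.
3. Show that passing to the modified net costs at most a factor $(1+2\alpha)^n$ in likelihood.
4. Apply Markov's inequality and a union bound over the net, and choose $\alpha$.

Steps 2 and 3 are the smooth truncation of Wu et al. (2022, proof of Theorem 1). With $\alpha=1/n$, this route gives the upper bound $2d\log n+O_p(1)$, and it also dispenses with the condition on the true regressor.

The closest earlier result is that of Chardon, Pathak and Zhivotovskiy (2026, Proposition 2.1 and Lemma 2.2). For linear logistic regression in dimension $d$, they bound Shtarkov's sum by $\sum_{k\le d}\binom nk$ using hyperplane arrangements, and deduce a tail bound for the LRTS. Theorem 1 below extends their bound to every class of finite VC dimension.

Our method is to read the likelihood of a label sequence as the probability that the subgraph of the regressor cuts out that sequence from $n$ points placed at random heights. This is an exact identity, and the same points serve for all regressors. Sauer's lemma can then be applied directly to those points. The net, the mesh, the truncation and the error estimate all disappear, and the coefficient $2d$ becomes $d$.

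The ingredients are known. Generating Bernoulli variables from common uniform variables is the usual quantile coupling. Random heights appear in the standard covering bound for classes of subgraphs (Pollard 1984, Chapter II), and the relation between couplings and sums of pointwise maxima of distributions is studied by Makur and Singh (2023). In the linear logistic case, the patterns we count are the cells of a randomly shifted hyperplane arrangement. We have not compared our argument with the detailed proof in Section 4.1 of Chardon et al., which may well use the same device, and we claim no priority for it. Our contribution is the resulting proof of the general theorem.

Section 2 states the theorem, Section 3 proves two elementary lemmas, and Section 4 deduces the theorem from them.

## 2 Main theorem

Let $(\mathcal X,\mathfrak B,Q)$ be a probability space. Let $\mathcal F$ be a nonempty class of measurable functions $\mathcal X\to(0,1)$, and let $p_0:\mathcal X\to(0,1)$ be measurable. The subgraph of a function $p$ is the set $\{(x,u)\mid u\le p(x)\}$. A finite set of points is *shattered* by the subgraphs of $\mathcal F$ if each of its subsets is its intersection with one of these subgraphs. We write $\dim_{VC}\mathcal F$ for the supremum of the sizes of shattered sets.

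The observations $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d., with $X_i\sim Q$, $Y_i\in\{0,1\}$ and $\mathrm{Prob}(Y_i=1\mid X_i)=p_0(X_i)$. Put $\mathbf X_{(n)}=(X_1,\dots,X_n)$. The LRTS is $\sup_{p\in\mathcal F}L_n(p)$, where

$$
L_n(p)=\sum_{i=1}^n\left\{Y_i\log\frac{p(X_i)}{p_0(X_i)}+(1-Y_i)\log\frac{1-p(X_i)}{1-p_0(X_i)}\right\}. \tag{1}
$$

We also write

$$
\Phi_d(n)=\sum_{k=0}^d\binom nk\le (n+1)^d .
$$

**Theorem 1.** *Suppose that $d=\dim_{VC}\mathcal F<\infty$. For every $n\ge1$, every real $t$ and every value of $\mathbf X_{(n)}$,*

$$
\mathrm{Prob}\Big(\sup_{p\in\mathcal F}L_n(p)>t\ \Big|\ \mathbf X_{(n)}\Big)\le \Phi_d(n)\,e^{-t}. \tag{2}
$$

*Consequently, for every $s>0$,*

$$
\mathrm{Prob}\Big(\sup_{p\in\mathcal F}L_n(p)>d\log(n+1)+s\Big)\le e^{-s}, \tag{3}
$$

*and in particular $\sup_{p\in\mathcal F}L_n(p)=O_p(\log n)$.*

The last assertion is Theorem 1 of Fukumizu and Hagiwara (2002), who assume in addition that $\delta\le p_0\le1-\delta$ for some $\delta>0$. As in their paper, it is a statement about the upper tail. Under the null hypothesis $p_0\in\mathcal F$, the LRTS is at least $L_n(p_0)=0$, so the bound also applies to its absolute value.

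The unconditional statements presuppose, as the original does, that the LRTS is a random variable. Inequality (2) needs no such convention, because it concerns a distribution on the finite set $\{0,1\}^n$.

## 3 Preliminary lemmas

A set $\mathcal V\subset\{0,1\}^n$ *shatters* an index set $I\subset\{1,\dots,n\}$ if the restrictions of its elements to $I$ fill $\{0,1\}^I$. The first lemma is Pajor's (1985) form of Sauer's lemma (Vapnik and Chervonenkis 1971, Sauer 1972, Shelah 1972). We include the standard proof so that the note depends on no outside result.

**Lemma 2.** *A nonempty set $\mathcal V\subset\{0,1\}^n$ shatters at least $|\mathcal V|$ index sets.*

*Proof.* We use induction on $|\mathcal V|$. A singleton shatters the empty set. If $|\mathcal V|>1$, split $\mathcal V$ into nonempty parts $\mathcal V_0,\mathcal V_1$ according to the value of a nonconstant coordinate $i$. Let $\mathcal S_0,\mathcal S_1$ be the families of index sets that these parts shatter. No member of either family contains $i$. The set $\mathcal V$ shatters every $I\in\mathcal S_0\cup\mathcal S_1$, and it also shatters $I\cup\{i\}$ for every $I\in\mathcal S_0\cap\mathcal S_1$. These are $|\mathcal S_0|+|\mathcal S_1|\ge|\mathcal V_0|+|\mathcal V_1|=|\mathcal V|$ distinct sets. $\square$

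Fix $x_1,\dots,x_n\in\mathcal X$, not necessarily distinct. For a regressor $p$, labels $y\in\{0,1\}^n$ and heights $u\in(0,1)^n$, define the likelihood and the pattern

$$
\ell(y;p)=\prod_{i=1}^n p(x_i)^{y_i}\,(1-p(x_i))^{1-y_i},
\qquad
G(u;p)=\big(\mathbf 1\{u_i\le p(x_i)\}\big)_{i=1}^n .
$$

**Lemma 3.**

*(i) If $U$ is uniform on $(0,1)^n$, then $\ell(y;p)=\mathrm{Prob}(G(U;p)=y)$.*

*(ii) If $d=\dim_{VC}\mathcal F<\infty$, then for each $u$ the set $\{G(u;p)\mid p\in\mathcal F\}$ has at most $\Phi_d(n)$ elements.*

*Proof.* (i) The coordinates of $G(U;p)$ are independent, and the $i$th equals 1 with probability $p(x_i)$.

(ii) If this set shatters $I$, then the points $(x_i,u_i)$, $i\in I$, are distinct and are shattered by the subgraphs of $\mathcal F$. Hence $|I|\le d$. There are $\Phi_d(n)$ index sets of size at most $d$, so Lemma 2 gives the claim. $\square$

## 4 Proof of the main theorem

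Condition on $\mathbf X_{(n)}=(x_1,\dots,x_n)$. The label vector $Y=(Y_1,\dots,Y_n)$ then has probability function $\ell(\,\cdot\,;p_0)$, and $e^{L_n(p)}=\ell(Y;p)/\ell(Y;p_0)$.

Let $B\subset\{0,1\}^n$ be the set of label vectors for which the LRTS exceeds $t$. For each $y\in B$, choose $p_y\in\mathcal F$ with $\ell(y;p_y)>e^t\,\ell(y;p_0)$. With $U$ uniform on $(0,1)^n$, we have

$$
\sum_{y\in B}\ell(y;p_0)
\;\le\; e^{-t}\sum_{y\in B}\ell(y;p_y)
\;=\; e^{-t}\,\mathbb E_U\big|\{y\in B\mid G(U;p_y)=y\}\big|
\;\le\; e^{-t}\,\Phi_d(n). \tag{4}
$$

The equality is Lemma 3(i) and linearity of expectation. The last inequality is Lemma 3(ii), since every $y$ that is counted belongs to $\{G(U;p)\mid p\in\mathcal F\}$.

The left side of (4) is the conditional probability in (2), so (2) is proved. Taking $t=d\log(n+1)+s$ and averaging over $\mathbf X_{(n)}$ gives (3). Taking $s=\log n$ in (3) gives the order $O_p(\log n)$. $\square$

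**Remark.** The factor $\Phi_d(n)$ in (2) cannot be reduced. Let $d\le n$, $\mathcal X=\{1,\dots,n\}$, $x_i=i$, $p_0\equiv1/2$ and $0<\varepsilon<1/2$. Let $\mathcal F$ consist of the functions equal to $1-\varepsilon$ on at most $d$ points and to $\varepsilon$ elsewhere, so that $\dim_{VC}\mathcal F=d$. With conditional probability $2^{-n}\Phi_d(n)$, the vector $Y$ has at most $d$ ones, and the LRTS then equals $n\log(2-2\varepsilon)$. Letting $t$ increase to this value shows that any factor valid in (2) is at least $(1-\varepsilon)^n\Phi_d(n)$. Now let $\varepsilon\to0$.
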